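# Consistent Weighted Sampling with a Public Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent weighted sampling is likely to give similar weighted sets the same samples, provided that the sets do not depend on the seed. We ask what remains possible when the seed is published and a polynomial-time adversary chooses the weights. Consider drawing $k$ samples from sets with up to $n\ge 2k$ non-zero rational weights. We show that the adversary can be prevented from finding two nearly identical sets on which half the samples differ *if and only if PPAD is hard on average*.

From any End-of-Line instance with $\ell$-bit vertices we build a polynomial-time sampler. On fixed inputs and with ideal salts, its collision probabilities are within $2\varepsilon$ of the Jaccard similarity. For every seed, any two inputs at Jaccard distance $d(S,T)$ either reveal a solution of the instance or satisfy

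$$\#\{i: sample_i(S)\ne sample_i(T)\}\;\le\; O(\ell)+k\,n^{O(1)}\,d(S,T)/\varepsilon .$$

The construction also shows that, for every fixed $0<\xi<1$, finding a cell with just $n^{\xi}$ of the $n$ colors in Sperner's lemma is PPAD-complete at inverse-polynomial mesh. Given average-case hardness of PPAD and a collision-resistant hash, it yields a short Lipschitz hash of weighted sets for which distant inputs with nearby hashes cannot be found efficiently.

## 1 Introduction

A consistent weighted sampler takes a weighted set $S$ and a salt, and returns a uniformly distributed pair $(x,y)$ with $0<y\le S(x)$. Under a common salt, two sets return the same pair with probability

$$J(S,T)=\frac{\sum_x\min(S(x),T(x))}{\sum_x\max(S(x),T(x))}.$$

Manasse, McSherry and Talwar [21] gave such a sampler for arbitrary real weights. Their applications include duplicate detection and mechanisms whose outcome is insensitive to a strategic player.

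The probability above is over the salt, with $S$ and $T$ fixed in advance. Yet the salts must be reused for as long as samples are to be compared, and in both applications the inputs come from interested parties. A single observation is enough to defeat the guarantee. Suppose that $k$ salts return $(x_1,y_1),\dots,(x_k,y_k)$, with distinct $x_i$. Lower each $S(x_i)$ to just above $y_i$, and no sample changes. Lower each to just below $y_i$, and every sample changes. The last two sets can be arbitrarily close.

Unweighted sets have no such difficulty. Under any ordering of the universe, one insertion or deletion replaces at most one of the first $k$ elements of a set. With weights the obstruction is topological. We show that *every* sampler, under *every* seed, has arbitrarily close inputs on $n$ elements that share at most $k^2/n$ of their $k$ samples.

Our main result is that these inputs can be hidden, even from an adversary who knows the whole seed, assuming that PPAD is hard on average. The number of samples needed depends only on the security parameter, and $n$ may be any polynomial in that parameter. The assumption is also necessary.

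There are two costs. Samples are uniform only up to a chosen error $\varepsilon$, and the protection covers Jaccard distances up to $\varepsilon/n^{O(1)}$. Some polynomial dependence on $n$ is unavoidable, since deleting the sampled elements from a uniform weighting changes every sample at distance at most $k/n$.

The algorithm is a tournament among $4n$ roundings of the input. Each rounding carries a value, which falls to zero before the rounding changes. A match passes on its winner, with the margin of victory as the new value. This keeps the values continuous, but fails if every match is tied. We therefore handicap the matches by a function of all the current values, arranged so that widespread ties would exhibit a Brouwer fixed point that is hard to find. Ties confined to a few matches are handled by an expander. Each round removes a constant fraction of the candidates and loses only a constant factor in stability.

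### 1.1 Applications

#### 1.1.1 Duplicate Detection

Adding a collision-resistant hash, we can file each weighted set under $O(\ell)$ short keys, where $\ell$ is the vertex length of the hard instance. No efficient adversary can find two sets within distance $\varepsilon/n^{O(1)}$ that share no key, or two sets farther apart than $2\varepsilon$ that share one. The scheme has no secrets and no state, and comparison uses only the keys.

#### 1.1.2 Continuous Hashing

The same ingredients give a Lipschitz map from weighted sets to vectors whose dimension is bounded independently of $n$. For large $n$, the topological Radon theorem forces this map to identify two sets with disjoint supports. Nevertheless, no efficient adversary can find two distant sets whose images are even close.

#### 1.1.3 Sperner's Lemma

Sperner's lemma promises a cell carrying all $n$ colors. We show, with no assumption, that finding $n^{\xi}$ colors is already PPAD-complete when the mesh is only polynomially fine.

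### 1.2 Previous Work

Consistent sampling for similarity estimation goes back to Broder [5]. The weighted sampler of [21] has been accelerated several times [18, 13, 8], always for inputs independent of the seed.

Sketching against adversaries was studied by Mironov, Naor and Segev [22]. Adaptive attacks are known on linear sketches [14] and composable cardinality sketches [9]. With a secret seed, $k$ independent copies of a sketch support about $k^2$ adaptive queries [15]. Streaming algorithms that keep state and draw fresh randomness can do much better [12].

Closest to our goal are the robust property-preserving hashes of Boyle, LaVigne and Vaikuntanathan [4], which have a public seed. Nearly optimal constructions are known for Hamming distance [17], with length growing with the number of coordinates allowed to differ. Bogdanov, Rosen, Vafa and Vaikuntanathan [3] treat Euclidean distance on an integer grid of side $B$, and the contraction they exclude scales as $1/B$. In our setting every coordinate may change, and the guarantee does not depend on the precision of the weights. For unconditional rounding of $\mathbb R^n$, some small ball must receive $n+1$ outputs [26].

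PPAD was introduced by Papadimitriou [24]. Finding all the colors is hard on coarse high-dimensional grids [7]. Gao, Roghani, Rubinstein and Saberi [11] show that finding three colors is hard in any fixed dimension at least two, at exponentially fine mesh.

Several of our ingredients are known. Lemma 5 is an $\ell_1$ version of Rubinstein's hard Brouwer function [25], which combines error-correcting codes with the construction of Hirsch, Papadimitriou and Vavasis [16]. We prove the version we need, using a cone over a path as in Lin and Sternfeld [20]. Our slot systems are weighted forms of Ostrand's colored covers [23], and rounding at overlapping dyadic scales appears in [13]. The new step is the tournament.

## 2 Main Result

A weighted set assigns non-negative rational weights, not all zero, to the elements of a universe of strings. At most $n$ weights are non-zero, where $n\ge2$. Unmarked norms are $\ell_1$ norms. The Jaccard distance $d(S,T)=1-J(S,T)$ is a metric.

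We write **Base**$(S,salt)$ for the sampler of [21]. Statements about probabilities over salts treat its randomness as ideal. Statements that hold for every salt are valid for any implementation.

An *End-of-Line* instance consists of circuits $succ$ and $pred$ on $\{0,1\}^\ell$. There is an arc $u\to v$ when $u\ne v$, $succ(u)=v$ and $pred(v)=u$. The vertex $0$ has an outgoing arc and no incoming arc. A solution is any other vertex with exactly one incident arc. This problem defines PPAD. We say that PPAD is *hard on average* if some efficiently samplable distribution of instances is solved by every polynomial-time algorithm with only negligible probability. This follows from suitable obfuscation assumptions [2], and from the subexponential hardness of learning with errors [19].

**Theorem 1** *There is an absolute constant $C$ with the following property. Given an End-of-Line instance with $\ell$-bit vertices, integers $n$ and $k$, and a rational $0<\varepsilon<1$, there is a polynomial-time sampler that makes $k$ calls to **Base**, with independent salts, and satisfies the following on weighted sets with at most $n$ non-zero weights.*

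1. ***Uniformity**: For fixed $S$, the samples are independent. Each satisfies $0<y\le S(x)$ and is within total variation distance $\varepsilon$ of uniform on such pairs. For fixed $S$ and $T$, each collision probability is within $2\varepsilon$ of $J(S,T)$.*

2. ***Consistency**: For every choice of salts and all $S,T$, either the run on $S$ or the run on $T$ finds a solution of the instance, or*
$$\#\{i: sample_i(S)\ne sample_i(T)\}\le C\ell+k\,n^{C}d(S,T)/\varepsilon .$$

The converse requires almost nothing of the sampler.

**Theorem 2** *Fix the seed of any sampler that deterministically maps each rational weighting of $\{1,\dots,n\}$ to $k$ samples, each naming an element of non-zero weight. For every $0<\delta<1$ there are $S,T$ with $d(S,T)\le\delta$ such that at most $k^2/n$ samples of $S$ name an element sampled from $T$. If the sampler runs in polynomial time, finding such a pair reduces to End-of-Line in time polynomial in $n$, $k$, $\log(1/\delta)$ and the seed length.*

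Now let $k$, $n\ge2k$ and $\delta$ be efficiently computable functions of a security parameter, with $n$ and $\log(1/\delta)$ polynomially bounded. Consider polynomial-time samplers as in Theorem 2, with efficiently generated seeds. Call such a sampler *robust* if every polynomial-time adversary, given the seed, has negligible probability of finding $S,T$ with $d(S,T)\le\delta$ on which at least $k/2$ samples differ.

**Corollary 3** *Robust samplers exist if and only if PPAD is hard on average. If they exist, one may take $k=O(\ell)$, any polynomially bounded $n\ge2k$, and $\delta=n^{-O(1)}$.*

Proof: Given hard instances, put one in the seed and apply Theorem 1 with $\varepsilon=1/n$, $k=\lceil5C\ell\rceil$ and $\delta=\varepsilon/(5n^C)$. A close pair that reveals no solution differs on at most $2k/5$ samples. Conversely, apply the reduction of Theorem 2 to a random seed of a robust sampler. Since $k^2/n\le k/2$, any solution breaks robustness, so these instances are hard on average. ∎

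The tournament manipulates objects of the following kind. A *slot system* with $K$ slots assigns to each point of a convex domain $K$ values $\sigma_1,\dots,\sigma_K\ge0$, and a label to each slot of positive value. It must satisfy two conditions.

1. **Continuity**: The values are continuous functions of the point.
2. **Persistence**: The label of a slot is locally constant wherever its value is positive.

For two points $P,Q$, let $\Delta(P,Q)$ be the following sum over slots. Slot $j$ contributes $|\sigma_j(P)-\sigma_j(Q)|$ if it has the same label at both points, and $\sigma_j(P)+\sigma_j(Q)$ otherwise.

**Lemma 4** *$\Delta(P,Q)$ is at most the $\ell_1$ length of the curve traced by the values along any path from $P$ to $Q$.*

Proof: The length is the sum of the total variations of the $\sigma_j$. If slot $j$ does not have the same label at both ends, persistence forces $\sigma_j$ to vanish somewhere on the path. Its variation is then at least $\sigma_j(P)+\sigma_j(Q)$. ∎

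### 2.1 Algorithm Definition

The algorithm produces $4n$ slots labeled by roundings of $S$, reduces them to $O(\ell)$ slots, and divides the $k$ salts among the survivors.

#### 2.1.1 Candidate Production

For an integer $e$, let $g_e(S)$ be the piecewise linear function of $\|S\|$ that rises from $0$ at $2^{e-1}$ to $1$ at $2^e$, falls to $0$ at $2^{e+1}$, and vanishes elsewhere. These functions sum to one, and at most one of each parity is positive.

Put $\kappa_e=\varepsilon2^{e-1}/n$. For $0\le i<2n$, the *$(e,i)$-marks* are the numbers

$$\kappa_e\left(a+\tfrac12+\tfrac{i}{4n}\right),\qquad a=0,1,2,\dots$$

**Candidates**(S)

1. Give value zero to each slot in $\{0,1\}\times\{0,\dots,2n-1\}$.
2. For each $e$ with $g_e(S)>0$, and each $i$:

   (a) Label slot $(e\bmod2,\,i)$ with the set obtained by rounding every weight down to an $(e,i)$-mark, or to zero if there is none below it.

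   (b) Let $\theta$ be the least distance from a weight of $S$ to an $(e,i)$-mark.

   (c) Give the slot the value $g_e(S)\min(1,\,8n\theta/\kappa_e)$.

#### 2.1.2 Tie Breaking

The instance enters the algorithm only through the next lemma, proved in Section 2.3.

**Lemma 5** *There are absolute constants $0<c\le1$, $L$ and $C_1$ such that, for every instance and every $m\ge C_1\ell$, there is a polynomial-time $L$-Lipschitz map $f_m:[-1,1]^m\to[-1,1]^m$ with $\|f_m(z)-z\|\ge cm$, unless evaluating $f_m(z)$ finds a solution.*

We also use two explicit structures on $[M]=\{1,\dots,M\}$, for all sufficiently large $M$.

**A graph for small sets.** Capalbo, Reingold, Vadhan and Wigderson [6] construct bipartite graphs with the following properties, for absolute constants $D\ge2$ and $\alpha>0$. The left side is $[M]$, the left degree is $D$, and there are at most $M/2$ right vertices. Every left set $A$ with $|A|\le\alpha M$ has at least $\frac34D|A|$ neighbors. (For general $M$, take the next power of two with imbalance four, and delete left vertices.) Counting edges gives:

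> (G) If $|A|\le\alpha M$, at least $|A|$ right vertices have exactly one neighbor in $A$.

**Batches for large sets.** For a large enough even constant $b$, there is an explicit $b$-regular graph on $[M]$ whose non-trivial eigenvalues have absolute value at most $b\sqrt{\alpha c/8}$ [1]. Call its $M$ vertex neighborhoods *groups*. By the expander mixing lemma, a set $A$ with $|A|>\alpha M$ is disjoint from at most $cM/8$ groups.

Each group meets fewer than $R=b^2$ others. We can therefore greedily divide the groups into $R$ classes, each consisting of disjoint groups. Call a class a *batch* if it has at least $M/(2R)$ groups. The batches together contain at least $M/2$ groups, so averaging gives:

> (B) If $|A|>\alpha M$, there is a batch in which at most a $c/4$ fraction of the groups are disjoint from $A$.

#### 2.1.3 Candidate Elimination

One round of the tournament takes $2M$ non-negative values and plays $M$ matches. In match $j$, the number $t_j$ is the lead of the first player, and $w_j$ is the amount on which the players are tied. The handicap will never exceed $w_j$, so a player of value zero cannot win.

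Let $\gamma=c/(16R)$, and let $\mathrm{clamp}$ denote the nearest point of $[-1,1]$.

**Eliminate**(v)

1. Set $t_j=v_{2j-1}-v_{2j}$ and $w_j=\min(v_{2j-1},v_{2j})$ for $j\in[M]$. Set $\tau=\|w\|/(2M)$.
2. For $i=1,2,\dots$, take the $i$th batch, with groups $G_1,\dots,G_m$:

   (a) For each $u\in[m]$, set $z_u=\mathrm{clamp}\big(\sum_{j\in G_u}t_j/(\gamma^i\tau)\big)$, or $z_u=0$ if $\tau=0$.

   (b) For each $u$ and each $j\in G_u$, set
   $$\omega_j=\min\Big(\tau,\sum_{j'\in G_u,\ j'\le j}w_{j'}\Big)-\min\Big(\tau,\sum_{j'\in G_u,\ j'<j}w_{j'}\Big).$$

   (c) For each $u$ and each $j\in G_u$, subtract $\gamma^i\omega_jf_m(z)_u$ from $t_j$.
3. For each $j$, output a slot of value $|t_j|$, labeled $2j-1$ if $t_j>0$ and $2j$ if $t_j<0$.
4. For each right vertex of the graph in (G), output a slot whose value is the largest $w_j$ among its neighbors minus the second largest. Missing neighbors count as zero. The label is $2j-1$, for the maximizing $j$.

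#### 2.1.4 Algorithm

Let $C_2=1+3\gamma^{-R-1}$. Choose a constant $C_0\ge\max(15,4RC_1)$ so large that both graphs exist whenever $2M>C_0$.

**Select**(v)

1. Start with one slot for each coordinate $i$, with value $v_i$ and label $i$.
2. While there are more than $C_0\ell$ slots:

   (a) Add a slot of value zero if the number of slots is odd.

   (b) Apply **Eliminate** to the values, and multiply the new values by $C_2$.

   (c) Give each new slot of positive value the label of the old slot that it names.

**PublicSample**(S, salt$_1$, …, salt$_k$)

1. Apply **Select** to the values of **Candidates**(S). Let $\sigma_1,\dots,\sigma_K$ be the resulting values, and let $S_j$ be the rounding named by slot $j$.
2. If all values are zero, return **Base**(S, salt$_i$) for each $i$.
3. Otherwise, for each $i\in[k]$, take the least $j$ with $\sigma_1+\dots+\sigma_j\ge(i/k)\|\sigma\|$, and return **Base**($S_j$, salt$_i$) as sample $i$.

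### 2.2 Proof of Correctness

We analyze one round, then the whole tournament, and then the samples. Constants hidden in $O(\cdot)$ are absolute.

**Lemma 6** *For $2M>C_0\ell$, **Eliminate** is a slot system on $\mathbb R_{\ge0}^{2M}$ with at most $3M/2$ slots and $O(1)$-Lipschitz values. Every label names a positive coordinate of $v$. The values sum to at least $\|v\|/C_2$, unless the run finds a solution.*

Proof: Every batch has $m\ge M/(2R)\ge C_1\ell$ groups, so $f_m$ is defined. The shares in step 2(b) satisfy

$$0\le\omega_j\le w_j,\qquad\sum_{j\in G_u}\omega_j=\min\Big(\tau,\sum_{j\in G_u}w_j\Big).\tag{1}$$

Write $t^0$ for the initial leads. Since $\sum_{i\ge1}\gamma^i\le1$, at all times

$$|t_j-t_j^0|\le w_j.\tag{2}$$

*Lipschitz bound.* Compare pass $i$ of step 2 on two inputs $(t,w)$ and $(t',w')$. We have $|\tau-\tau'|\le\|w-w'\|/(2M)$. As groups have size $b$, this gives $\|\omega-\omega'\|\le(1+2b)\|w-w'\|$.

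The number $\tau z_u$ is $\gamma^{-i}\sum_{j\in G_u}t_j$ truncated to $[-\tau,\tau]$. Hence

$$\tau|z_u-z_u'|\le|\tau z_u-\tau'z_u'|+|\tau-\tau'|\le\gamma^{-i}\sum_{j\in G_u}|t_j-t_j'|+2|\tau-\tau'|.$$

Using (1) and the disjointness of the groups,

$$\begin{aligned}\sum_u\sum_{j\in G_u}|\omega_jf_m(z)_u-\omega_j'f_m(z')_u|&\le\tau L\|z-z'\|+\|\omega-\omega'\|\\&\le L\gamma^{-i}\|t-t'\|+(L+1+2b)\|w-w'\|.\end{aligned}$$

So each pass is $O(1)$-Lipschitz, and there are at most $R$ passes. Sorting is $1$-Lipschitz, so the values in step 4 are $D$-Lipschitz in $w$.

*Labels.* The sign of a non-zero $t_j$ is locally constant, and so is a strict maximizer in step 4. This gives persistence. If $w_j>0$, both players of match $j$ are positive. If $w_j=0$, match $j$ supplies no label in step 4, and by (2) it has $t_j=t_j^0$, so any winner is positive.

*Total value.* Assume that no solution is found, and let $V$ be the sum of the output values. We claim that

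$$V\ge\gamma^{R+1}\|w\|.\tag{3}$$

We may assume $\tau>0$. Let $A=\{j:w_j\ge\tau\}$.

Suppose first that $|A|\le\alpha M$, and put $A_s=\{j:w_j>s\}$. The value of a right vertex is the measure of the set of $s\ge0$ for which it has exactly one neighbor in $A_s$. For $s\ge\tau$ we have $A_s\subseteq A$, so (G) gives

$$V\ge\int_\tau^\infty|A_s|\,ds=\sum_j(w_j-\tau)_+\ge\|w\|-M\tau=\|w\|/2.$$

Suppose instead that $|A|>\alpha M$, and let batch $i$ be the one given by (B). If $G_u$ meets $A$, its shares sum to exactly $\tau$. The pass then subtracts $\gamma^i\tau f_m(z)_u$ from the total lead of the group. Since $f_m(z)_u\in[-1,1]$, clamping can only decrease the distance to it. So immediately after the pass,

$$\Big|\sum_{j\in G_u}t_j\Big|\ge\gamma^i\tau\,|z_u-f_m(z)_u|.$$

At most $cm/4$ groups miss $A$, and each accounts for at most $2$ in $\|z-f_m(z)\|$. By Lemma 5, immediately after the pass,

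$$\|t\|\ge\gamma^i\tau\cdot\frac{cm}2\ge\gamma^i\tau M\cdot\frac c{4R}=4\gamma^{i+1}\tau M.$$

By (1), a later pass $i'$ moves $t$ by at most $\gamma^{i'}\tau M$. All later passes together move it by at most $2\gamma^{i+1}\tau M$. At the end, therefore, $\|t\|\ge2\gamma^{i+1}\tau M=\gamma^{i+1}\|w\|$. This proves (3).

Finally, (2) gives $V\ge\|t^0\|-\|w\|$, and so

$$\|v\|=\|t^0\|+2\|w\|\le V+3\|w\|\le C_2V.\qquad∎$$

**Lemma 7** *For $N\ge2$, **Select** is a polynomial-time slot system on $\mathbb R_{\ge0}^N$ with $K\le\min(N,C_0\ell)$ slots. Its values are $N^{C_3}$-Lipschitz, for an absolute integer constant $C_3$. Every label names a positive coordinate of $v$. The values sum to at least $\|v\|$, unless the run finds a solution.*

Proof: Each round leaves at most $4/5$ of the slots, so there are $O(\log N)$ rounds. The Lipschitz constants multiply, and by Lemma 6 the rescaled total value never decreases. Persistence survives composition because a positive slot always names a positive slot of the preceding round.

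For the running time, keep all numbers over a common denominator. Each pass, including the evaluation of $f_m$ in Section 2.3, uses a constant number of layers of piecewise linear operations, products, and divisions by a single scalar. It therefore increases the bit length from $\beta$ to $O(\beta+\log N)$. After $O(\log N)$ passes the bit length is still polynomial. ∎

**Lemma 8** *Step 1 of **PublicSample** has $K\le\min(4n,C_0\ell)$ slots. For some $\Lambda=n^{O(1)}/\varepsilon$, the following hold for all $S,T$ with at most $n$ non-zero weights.*

*(a) Every label satisfies $S_j\le S$ coordinatewise and $\|S_j\|\ge(1-\varepsilon)\|S\|$.*

*(b) $\|\sigma(S)\|\ge1$, unless the run finds a solution.*

*(c) $\Delta(S,T)\le\Lambda\,d(S,T)$.*

Proof: The formulas in **Candidates** define a slot system on all non-zero, finitely supported, non-negative real vectors. Indeed, a rounding changes only when a weight crosses a mark, and a slot changes its $e$ only after $g_e$ vanishes. Zero weights are at distance at least $\kappa_e/2$ from every mark, so they do not affect the values.

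For (a), $g_e(S)>0$ implies $\|S\|>2^{e-1}$. Rounding removes less than $n\kappa_e<\varepsilon\|S\|$.

For (b), fix $e$. Marks with different $i$ are at least $\kappa_e/(4n)$ apart, so each weight causes $8n\theta/\kappa_e<1$ for at most one $i$. At least $n$ of the $2n$ offsets therefore receive the full value $g_e(S)$. The candidate values sum to at least $n$, and Lemma 7 applies.

For (c), write $d=d(S,T)$ and $W=\min(\|S\|,\|T\|)$. Suppose first that $d\le1/2$. Then

$$\|S-T\|=d\sum_x\max(S(x),T(x))\le2dW.$$

On the segment from $S$ to $T$, any positive $g_e$ has $2^{e+1}>W$. So $g_e$ is $(4/W)$-Lipschitz there, and $\min(1,8n\theta/\kappa_e)$ is $32n^2/(\varepsilon W)$-Lipschitz. The $4n$ candidate values thus trace a curve of length at most $288n^3d/\varepsilon$. **Select** multiplies this length by at most $(4n)^{C_3}$, and Lemma 4 gives (c).

For $d>1/2$, note that the candidate values sum to at most $2n$, and **Select** maps zero to zero. Hence $\Delta(S,T)\le4n(4n)^{C_3}$, which suffices. ∎

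Proof of Theorem 1: The set passed to **Base** for sample $i$ does not depend on the salts. By Lemma 8(a), it lies below $S$ and has at least a $1-\varepsilon$ fraction of its weight. This gives independence and the total variation bound. That set is also within Jaccard distance $\varepsilon$ of $S$, so the triangle inequality gives the collision probability.

For consistency, assume that neither run finds a solution, and write $\Delta=\Delta(S,T)$. Both value vectors have norm at least one. Their normalizations therefore differ by at most $2\Delta$ in norm, and corresponding normalized partial sums differ by at most $\Delta$. Sample $i$ can differ for two reasons.

- The runs assign it different slots. Then $i/k$ lies between one of $K-1$ pairs of corresponding partial sums. This accounts for at most $(K-1)(1+k\Delta)$ indices.
- The runs assign it the same slot, with different labels. Slot $j$ serves at most $1+k\sigma_j(S)$ indices, so this accounts for at most $K+k\Delta$ indices.

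The total is at most $2K+Kk\Delta\le2C_0\ell+4nk\Lambda\,d(S,T)$. ∎

### 2.3 Hidden Fixed Points

We now prove Lemma 5. We use a standard gluing fact: if finitely many closed sets cover a convex set, and a map is $L$-Lipschitz on each of them, then it is $L$-Lipschitz on the whole. To see this, follow a segment, jumping each time to its last point in the current closed set.

**The cone.** Replace every non-isolated vertex $u$ of the instance by an arc $u^0\to u^1$, and every original arc $u\to v$ by $u^1\to v^0$. The result is a bipartite union of directed paths and of cycles of length at least four. Let $o$ be the first copy of vertex $0$. Every path end other than $o$ gives a solution.

Let $X$ be the set of vectors $p$, indexed by these vertices and with entries in $[0,1]$, that are supported on the ends of a single arc. For $p\ne0$ put $r=\|p\|$ and $q=p/r$, and regard $q$ as a point on that arc. For $p=0$ put $r=0$. Give each arc length one. Let $q\oplus s$ be the point reached by moving a signed distance $s$ along the arcs, stopping at a path end if one is reached. With $\mathbf e_o$ the unit vector at $o$, define

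$$\rho=\max\big(|1-8r|,\ \min(1,16(2p_o-r)_+)\big),$$

$$\Psi(p)=\begin{cases}\rho\,\mathbf e_o&0\le r\le1/8,\\ \rho\,(q\oplus(-1))&1/8\le r\le1/4,\\ q\oplus(8r-3)&1/4\le r\le1/2,\\ q\oplus1&1/2\le r.\end{cases}$$

The cases agree where they meet. At $r=1/8$, either $\rho=0$, or $p_o>0$ and $q\oplus(-1)=\mathbf e_o$. At $r=1/4$ we have $\rho=1$. Thus $\Psi$ maps $X$ to $X$. Since $q$ is used only when $r\ge1/8$, the map is $O(1)$-Lipschitz on the square belonging to each arc.

We claim that if the support of $p$ contains no path end other than $o$, then

$$\|\Psi(p)-p\|\ge1/50.\tag{4}$$

Consider a full forward step from $q=(1-s)\mathbf e_a+s\mathbf e_{a'}$ to $(1-s)\mathbf e_{a'}+s\mathbf e_{a''}$. Coordinates $a$ and $a''$ show that, for any $\rho'\ge0$,

$$\|rq-\rho'(q\oplus1)\|\ge r(1-s)+\rho's\ge\min(r,\rho').\tag{5}$$

The same lower bound $\min(r,\rho')$ holds for a full backward step.

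If $r\ge1/2$, then (5) gives (4). If $1/4\le r\le1/2$, the norms of $p$ and $\Psi(p)$ differ by at least $1/2$. If $r\le1/4$, comparing norms gives (4) unless $|\rho-r|<0.02$.

In that remaining case $1-8r<r+0.02$, so $r>0.1$ and $0.08<\rho<0.27$. It follows that $2p_o-r<0.02$, and so $p$ has mass $r-p_o>0.04$ away from $o$. This gives (4) when $\Psi(p)$ is a multiple of $\mathbf e_o$. Otherwise $\Psi$ took a full backward step, and (5) applies.

**The encoding.** Let $h=\lfloor m/2\rfloor$. Standard concatenated codes, repeated and padded as needed, give an absolute constant $B$ and a code $E:\{0,1\}^\ell\to\{\pm1\}^h$, provided $C_1$ is large enough. It can be encoded in polynomial time, and decoded in polynomial time from fewer than $h/B$ errors. For $p\in X$ put

$$\mathrm{Enc}(p)=\Big(\sum_up_{u^0}E(u),\ \sum_up_{u^1}E(u)\Big)\in[-1,1]^{2h},$$

appending a zero if $m$ is odd. This map is $h$-Lipschitz.

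For $x\in[-1,1]^h$, put $\bar x=\|x\|/h$ and

$$a_u(x)=\Big(\bar x-\frac Bh\,\|x-\bar xE(u)\|\Big)_+.$$

Each $a_u$ is $(1+2B)/h$-Lipschitz, and $a_u(sE(u))=s$ for $0\le s\le1$. Every position with $x_iE(u)_i\le0$ contributes at least $\bar x$ to the norm. So if $a_u(x)>0$, the signs of $x$ decode to $u$. Hence at most one $a_u(x)$ is positive, and it can be found efficiently.

Define $\mathrm{Dec}(z)$ as follows. For non-isolated $u$, set $p_{u^0}$ and $p_{u^1}$ to the values of $a_u$ on the first and second blocks of $h$ coordinates. At most two entries are positive. If there are two and their vertices are not adjacent, subtract the smaller entry from both.

The result lies in $X$, and $\mathrm{Dec}(\mathrm{Enc}(p))=p$ for every $p\in X$. Gluing over the possible pairs of vertices shows that $\mathrm{Dec}$ is $O(1/h)$-Lipschitz.

**The map.** Let $f_m=\mathrm{Enc}\circ\Psi\circ\mathrm{Dec}$. Gluing over the preimages of the squares of $X$ shows that $f_m$ is $O(1)$-Lipschitz. Its evaluation checks whether the support of $p=\mathrm{Dec}(z)$ contains a path end other than $o$, and if so reports a solution. Otherwise, by (4),

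$$\frac1{50}\le\|\Psi(p)-p\|=\|\mathrm{Dec}(f_m(z))-\mathrm{Dec}(z)\|\le O(1/h)\,\|f_m(z)-z\|.$$

This proves Lemma 5, and we may take $c$ rational. ∎

### 2.4 Necessity of the Assumption

Consider the simplex of weightings of $\{1,\dots,n\}$ with total weight one, using the partial sums of the weights as coordinates. Kuhn's triangulation of mesh $1/Q$ cuts each grid cube according to the order of the fractional parts of these coordinates. Its cells have $\ell_1$ diameter at most $2n/Q$.

A *Sperner coloring* gives each vertex an element of its support. Some cell then carries all $n$ colors. For a coloring given by a circuit, finding such a cell reduces to End-of-Line in time polynomial in $n$, $\log Q$ and the circuit size [24, 10].

Proof of Theorem 2: Take $Q=\lceil2n/\delta\rceil$, so that any two vertices of a cell are within Jaccard distance $\delta$. At a vertex $S$, let $\pi_x(S)$ be $1$ if some sample of $S$ names $x$, and $0$ otherwise. Extend $\pi_x$ affinely over each cell. Then $1\le\sum_x\pi_x\le k$ everywhere, and $\pi_x$ vanishes wherever $x$ has weight zero. Each $\pi_x$ has slope at most $Q$ in each partial sum.

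Now take a second triangulation, of mesh $1/(4kn^2Q)$. Each $\pi_x$ varies by at most $1/(4kn)$ on one of its cells. Color each of its vertices by the least $x$ maximizing $\pi_x$. This is a Sperner coloring.

Let $P$ be a vertex of a fully colored cell. Every $x$ is a maximizer somewhere in that cell, so $\pi_x(P)\ge\max_{x'}\pi_{x'}(P)-1/(2kn)$. Summing over $x$ gives

$$\max_x\pi_x(P)\le\frac kn+\frac1{2kn}.$$

Draw $S$ and $T$ independently from the vertices of a coarse cell containing $P$, with the barycentric coordinates of $P$ as probabilities. An element $x$ is sampled from $T$ with probability $\pi_x(P)$. The expected number of samples of $S$ that name an element sampled from $T$ is therefore at most $k^2/n+1/(2n)$.

Some pair of vertices attains this bound. As the count is an integer, it is at most $k^2/n$ for that pair. Given $P$, we find the pair by trying all $n^2$ possibilities. ∎

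## 3 Further Consequences

### 3.1 Keys and Continuous Hashes

Let $H$ be a hash function with values in $\{\pm1\}^\lambda$, applied to canonical encodings of weighted sets. In the notation of Lemma 8, the *keys* of $S$ are the digests $H(S_j)$ of its positive slots. Its *continuous hash* is

$$F(S)=\big(\sigma_1(S)H(S_1),\dots,\sigma_K(S)H(S_K)\big)\in\mathbb R^{K\lambda},$$

with a zero block for each slot of value zero.

**Corollary 9** *All $S,T$ with at most $n$ non-zero weights satisfy $\|F(S)-F(T)\|_\infty\le\Lambda\,d(S,T)$. Unless the runs on $S$ and $T$ find a solution of the instance or a collision of $H$,*

$$d(S,T)<\frac1{K\Lambda}\ \Longrightarrow\ \|F(S)-F(T)\|_\infty<\frac1K\ \Longrightarrow\ S,T\text{ share a key}\ \Longrightarrow\ d(S,T)\le2\varepsilon.$$

Proof: The Lipschitz bound and the first implication follow from Lemma 8(c). By Lemma 8(b), some slot has $\sigma_j(S)\ge1/K$. If the hashes differ by less than $1/K$, block $j$ has the same non-zero signs in both, so its key is shared. In the absence of a collision, a shared key comes from a common rounding. By Lemma 8(a), that rounding is within distance $\varepsilon$ of both sets. ∎

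When the instance is drawn from a hard distribution and $H$ is independently drawn from a collision-resistant family, no polynomial-time adversary can violate these implications except with negligible probability.

### 3.2 Cells with Few Colors

**Theorem 10** *There is an absolute constant $C_4$ such that the following problem is PPAD-complete for every fixed $0<\xi<1$. Given a circuit computing a Sperner coloring of the $n$-vertex simplex at mesh $n^{-C_4}$, find a cell with at least $n^\xi$ colors.*

Proof: Membership follows from Sperner's lemma, as in Section 2.4. For hardness, take an End-of-Line instance and choose $n$, polynomial in $\ell$, with $n^\xi>C_0\ell$. Let $C_4=C_3+4$. Color a vertex $v$ with the label of the first slot of largest value in **Select**$(v)$. If all values vanish, use the first element of its support. By Lemma 7 this is a Sperner coloring.

Consider a cell none of whose vertices reveals a solution. At each vertex the chosen slot has value at least $1/n$. Across the cell that value changes by at most $n^{C_3}\cdot2n\cdot n^{-C_4}<1/n$. It stays positive, so the label of that slot is constant on the cell. The cell therefore has at most $K\le C_0\ell$ colors.

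Any cell with $n^\xi$ colors must then have a vertex at which **Select** finds a solution. ∎

### 3.3 Secret Seeds

Our algorithms use $succ$ and $pred$ only as oracles. If the seed is secret and the adversary sees only outputs, the instance can be a path from $0$ through all $2^\ell$ vertices in random order.

After $q$ unsuccessful queries, the known arcs divide the vertices into at least $2^\ell-q$ fragments. The last fragment is uniformly distributed among those not containing $0$. So $q\le2^{\ell-1}$ queries locate the end with probability $O(q/2^\ell)$. A strong pseudorandom permutation can supply the order. In this setting, one-way functions therefore suffice for the consistency bound of Theorem 1 against any polynomial-time adaptive adversary.

## 4 Concluding Remarks

With real weights and at least twice as many elements as samples, every sampler has inputs at which half its samples are unstable. We have shown that these inputs can be hidden behind a public seed exactly when PPAD is hard on average, while keeping the usual statistical guarantees up to any inverse-polynomial error.

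The exponent of $n$ in our bounds is large, and the construction is not practical as it stands. The main remaining question is whether the tolerated distance can be brought close to the limit $k/n$.
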